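\documentclass[11pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title[A Short Proof of Precise Deviations]{A Short Proof of Precise Deviations\\ for the Ewens-Pitman Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the precise large deviation theorem of Peng and Zhou for the number of types $K_n$ in the Ewens-Pitman model with fixed parameters $0<\alpha<1$ and $\theta>-\alpha$. The whole tail is written as one integral over a circle and evaluated by one Taylor expansion. The same estimate gives their precise moderate deviation formula for every speed $b_n\to\infty$ with $b_n/n\to0$, with relative error $O((b_n/n)^{\alpha}+1/b_n)$. The term $1/b_n$ is missing from the original statement, and we show that in general it cannot be removed.
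\end{abstract}

\maketitle

\section{Introduction}

The Ewens-Pitman model \cite{P1,P2} is a family of random partitions that extends the sampling formula of Ewens \cite{E}. Throughout, its parameters $\alpha\in(0,1)$ and $\theta>-\alpha$ are fixed. In a sample of size $n$, let $M_{jn}$ count the types seen exactly $j$ times, and let $K_n=\sum_jM_{jn}$ be the number of types. If $\sum_j jm_j=n$ and $\sum_jm_j=k$, then
\begin{equation}\label{sampling}
\PP(M_{1n}=m_1,\dots,M_{nn}=m_n)=n!\,\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{n-1\uparrow1}}\prod_{j=1}^n\frac{1}{m_j!}\left(\frac{(1-\alpha)_{j-1\uparrow1}}{j!}\right)^{m_j}.
\end{equation}

The ratio $K_n/n^{\alpha}$ has a positive almost sure limit \cite{P2}, and Dolera and Favaro \cite{DF} proved a Berry-Esseen bound for it. On the logarithmic scale, the large deviations of $K_n$ are due to Feng and Hoppe \cite{FH} and the moderate deviations to Favaro, Feng and Gao \cite{FFG}. Bercu and Favaro \cite{BF} shortened the proof of the large deviation principle and raised the problem of sharp asymptotics.

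These asymptotics were found by Peng and Zhou \cite{PZ}, whose proof is the only earlier one that we know. They express $\PP(K_n=k)$ as a Cauchy integral, deform the contour into a vertical line, and estimate three parts of that line separately. They then add up the local estimates, each with its own saddle point, by means of a discrete Laplace lemma quoted from another paper.

We start from the same generating function but sum over $k$ first. By a two-term recurrence, this only multiplies the integrand by $(1-z)^{-\alpha}$, up to a small relative error. We then stay on the circle, where the positivity of the coefficients gives a majorant that lets us use one Taylor expansion on the whole contour. Thus the deformation, the splitting of the contour, the local theorem and the summation lemma all disappear. Besides \eqref{sampling} and the formulas of Cauchy and Taylor, we use only the estimate
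\begin{equation}\label{gamma}
\Gamma(s+a)/\Gamma(s+b)=s^{a-b}\bigl(1+O(1/s)\bigr)\qquad(s\to\infty,\ a,b\text{ fixed}).
\end{equation}

The tools are classical. For the saddle point method applied to large powers, see Daniels \cite{D1} and, on a circle, \cite[Section VIII.8]{FS}. For sums of independent lattice variables, the geometric factor in the tail goes back to \cite{BH,BR}, and the tail is summed under the inversion integral in \cite{D2}. Bounding a characteristic function through its squared modulus is standard in local limit theory \cite{Pe}. Our contribution is to arrange these tools so that one computation covers every $\theta>-\alpha$ and both deviation regimes, although in the moderate regime the saddle point approaches the singularity $z=1$.

\subsection{Notations}
\begin{itemize}
\item $(a)_{j\uparrow1}=\Gamma(a+j)/\Gamma(a)$, and $[z^n]f(z)$ is the coefficient of $z^n$ in $f$.
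\item As in \cite{PZ}, $\{s\}=\lceil s\rceil-s$.
\item The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\alpha$ and $\theta$ unless stated otherwise. We write $A\asymp B$ if $cB\le A\le CB$.
\item $\beta=\theta/\alpha>-1$ and $\kappa_\theta=\dfrac{\Gamma(\theta+1)}{\alpha\Gamma(\beta+1)}$. For $\theta\neq0$ this equals $\dfrac{\Gamma(\theta)}{\Gamma(\theta/\alpha)}$.
\end{itemize}

\subsection{Main Results}
For $x\in(0,1)$ let
$$
h(z)=\ln z-x\ln\bigl(1-(1-z)^{\alpha}\bigr).
$$
Let $z(x)$ be the unique zero of $h'$ in $(0,1)$ (see Lemma \ref{saddle}), and put $I(x)=h(z(x))$.

\begin{theorem}[Precise LDP]\label{LDP}
Let $n\ge1$ and $x\in(0,1)$, and suppose that $\lambda=nz(x)(1-z(x))$ is at least $\max\{1,2|\beta-1|\}$. Then
$$
\PP(K_n\ge xn)=\kappa_\theta\,\frac{n^{(\frac1\alpha-1)\theta-\frac12}\,x^{\frac\theta\alpha-1}}{z(x)\sqrt{2\pi|h''(z(x))|}}\,\frac{e^{-\{nx\}I'(x)}}{1-e^{-I'(x)}}\,e^{-nI(x)}\left[1+O\Bigl(\frac1\lambda\Bigr)\right].
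$$
Moreover, $\lambda\ge n(1-x)(\alpha x)^{1/(1-\alpha)}$ for all $n$ and $x$.
\end{theorem}

For fixed $x$ the error is of order $1/n$, and we obtain \cite[Theorem 1.1]{PZ}. There the error is written $O(\frac1{xn})$, with a constant that is only required to be independent of $n$. The constant in Theorem \ref{LDP} is also independent of $x$, so we may let $x\to0$.

\begin{theorem}[Precise MDP]\label{MDP}
Let $b_n\to\infty$ and $b_n/n\to0$. For $y$ in a compact subset of $(0,\infty)$ and all large $n$,
\begin{align*}
\PP(K_n\ge yn^{\alpha}b_n^{1-\alpha})={}&\kappa_\theta\,\frac{b_n^{(1-\alpha)\frac\theta\alpha-\frac12}\,y^{\frac\theta\alpha-\frac1{2(1-\alpha)}}}{\sqrt{2\pi(1-\alpha)\alpha^{\frac{2\alpha-1}{1-\alpha}}}}\,e^{-nI(y(b_n/n)^{1-\alpha})}\\
&\times\left[1+O\left(y^{\frac\alpha{1-\alpha}}\Bigl(\frac{b_n}n\Bigr)^{\alpha}+\frac{1}{y^{1/(1-\alpha)}b_n}\right)\right].
\end{align*}
\end{theorem}

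The leading term is that of \cite[Theorem 1.2]{PZ}. For fixed $y$, the error stated there is of order $(b_n/n)^\alpha$. Theorem \ref{MDP} gives this error when $\liminf b_nn^{-\alpha/(1+\alpha)}>0$. For every other speed, Lemma \ref{sharp} shows that the stated error is false for at least one of the parameters $\theta$ and $\theta+\alpha$, so a correction is necessary.

Section \ref{sec:int} gives the integral for the tail, and Section \ref{sec:saddle} bounds its integrand. Both theorems are proved in Section \ref{sec:global}. Section \ref{sec:rem}, which those proofs do not use, concerns the term $1/b_n$.

\section{Integral Representation of $\PP(K_n\ge k)$}\label{sec:int}

The Sibuya distribution has the generating function
$$
g(z)=1-(1-z)^{\alpha}=\sum_{j\ge1}p_jz^j,\qquad p_j=\frac{\alpha(1-\alpha)_{j-1\uparrow1}}{j!}\asymp j^{-1-\alpha}.
$$
Summing \eqref{sampling} by the multinomial theorem gives the known formula (cf.\ \cite{P2,PZ})
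\begin{equation}\label{mass}
\PP(K_n=k)=a_{n,k}\,[z^n]g(z)^k,\qquad a_{n,k}=\kappa_\theta\,\frac{\Gamma(n+1)}{\Gamma(n+\theta)}\,\frac{\Gamma(k+\beta)}{\Gamma(k+1)}.
\end{equation}
It holds for all $k\ge1$, since both sides vanish for $k>n$.

\begin{lemma}\label{tail}
Let $0<r<1$ and $\delta=1-r$, and let the integer $k\ge1$ satisfy $k\delta^\alpha\ge2|\beta-1|$. Then, with $z=re^{\ii t}$,
$$
\PP(K_n\ge k)=\frac{a_{n,k}}{2\pi}\int_{-\pi}^{\pi}\frac{g(z)^k}{z^n(1-z)^{\alpha}}\,(1+\varepsilon(t))\,dt,\qquad\text{where }|\varepsilon(t)|\le\frac{2|\beta-1|}{k\delta^\alpha}.
$$
\end{lemma}

\begin{proof}
The positive numbers $w_j=a_{n,k+j}/a_{n,k}$ satisfy $w_0=1$ and $w_j-w_{j-1}=\frac{\beta-1}{k+j}w_{j-1}$. Hence $F(u)=\sum_{j\ge0}w_ju^j$ converges for $|u|<1$. For $|z|\le r$ we have $|g(z)|\le q$, where $q=g(r)=1-\delta^\alpha$. By \eqref{mass},
$$
\PP(K_n\ge k)=a_{n,k}\,[z^n]\,g(z)^kF(g(z)).
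$$
For $|u|\le q$ the recurrence gives
$$
|(1-u)F(u)-1|=\Bigl|\sum_{j\ge1}\frac{\beta-1}{k+j}\,w_{j-1}u^j\Bigr|\le\frac{|\beta-1|}{k}F(q).
$$
Taking $u=q$, we get $\delta^\alpha F(q)\le1+\frac12\delta^\alpha F(q)$, that is, $F(q)\le2\delta^{-\alpha}$. Taking $u=g(z)$, we then get $(1-z)^\alpha F(g(z))=1+\varepsilon(t)$ with the stated bound. Now apply Cauchy's formula on $|z|=r$.
\end{proof}

\section{Saddle Point Estimates}\label{sec:saddle}

Put $G(z)=g(z)/z=\sum_{j\ge0}p_{j+1}z^j$, so that $\alpha\le G\le1$ on $[0,1]$. On the closed unit disc $G$ is continuous. It has no zero there, because $G(0)=\alpha$ and $(1-z)^\alpha=1$ only at $z=0$. Hence $|G|\ge c$ on the disc.

\begin{lemma}\label{saddle}
For $x\in(0,1)$, the function $h$ has exactly one critical point $r=z(x)$ in $(0,1)$, and it is the maximum point. With $\delta=1-r$,
\begin{equation}\label{identities}
\alpha x=G(r)\delta^{1-\alpha},\qquad e^{-I'(x)}=g(r),\qquad -r^2h''(r)=\frac{(1-\alpha)r}{\delta}+1-\frac1x.
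\end{equation}
In particular,
\begin{equation}\label{size}
\delta\le\delta^{1-\alpha}\le x\le\delta^{1-\alpha}/\alpha.
\end{equation}
\end{lemma}

\begin{proof}
For $0<s<1$ we have $sh'(s)=1-x\mu(s)$, where
$$
\mu(s)=\frac{sg'(s)}{g(s)}=\frac{\alpha s(1-s)^{\alpha-1}}{g(s)}.
$$
The distribution $(p_js^j/g(s))_{j\ge1}$ has mean $\mu(s)$ and variance $s\mu'(s)>0$. So $\mu$ increases from $\mu(0+)=1$ to $\mu(1-)=\infty$. The equation $\mu(r)=1/x$ therefore has a unique solution, which maximizes $h$ and is smooth in $x$. This equation is the first identity, and \eqref{size} follows from $\alpha\le G(r)\le1$. Since $h'(r)=0$, the chain rule gives $I'(x)=-\ln g(r)$. Finally $-r^2h''(r)=r\mu'(r)/\mu(r)$, and logarithmic differentiation of $\mu$ gives the third identity.
\end{proof}

As noted in \cite{PZ}, the substitution $g(z)=e^{-s}$ turns $I(x)=\max_{(0,1)}h$ into $\sup_{s>0}[sx+\ln(1-(1-e^{-s})^{1/\alpha})]$, the rate function of \cite{FH}.

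\begin{lemma}\label{circle}
Let $0<r<1$ and $\delta=1-r$, and let $L(t)$ be the continuous logarithm of $G(re^{\ii t})/G(r)$ with $L(0)=0$. For $|t|\le\pi$,
\begin{align}
|L^{(l)}(t)|&\le Cr\delta^{\alpha-l}\qquad(1\le l\le4),\label{derivatives}\\
\re L(t)&\le-c\,r\,t^2(\delta+|t|)^{\alpha-2}.\label{decay}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{gamma}, $j^lp_{j+1}\asymp j^{l-1-\alpha}\asymp[z^{j-1}](1-z)^{\alpha-l}$ for $j\ge1$. Hence
$$
\Bigl|\frac{d^l}{dt^l}G(re^{\ii t})\Bigr|\le\sum_{j\ge1}j^lp_{j+1}r^j\le Cr\delta^{\alpha-l}.
$$
The derivative $L^{(l)}$ is a linear combination of products of such derivatives, with orders adding up to $l$, divided by powers of $G(re^{\ii t})$. Since $|G|\ge c$ and $r\delta^\alpha\le1$, this proves \eqref{derivatives}.

Next, $|G(re^{\ii t})|\le G(r)\le1$ and $-\ln s\ge1-s$ give
$$
-2\re L(t)\ge G(r)^2-|G(re^{\ii t})|^2=\sum_{j,m\ge0}p_{j+1}p_{m+1}r^{j+m}\bigl(1-\cos((j-m)t)\bigr).
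$$
All terms are nonnegative. Keep those with $m=0$ and $1\le j\le J=\lceil\frac1{2(\delta+|t|)}\rceil$. For these, $r^{j-1}\ge1-(j-1)\delta\ge\frac12$. Also $j|t|\le\pi+\frac12$, so $1-\cos(jt)\ge cj^2t^2$. The sum is therefore at least $crt^2\sum_{j\le J}j^{1-\alpha}\ge\frac c2rt^2J^{2-\alpha}$, which proves \eqref{decay}.
\end{proof}

\section{Global Precise Deviations}\label{sec:global}

\begin{proof}[Proof of Theorem \ref{LDP}]
Put $r=z(x)$, $\delta=1-r$, $\eta=\{nx\}$ and $k=\lceil nx\rceil=nx+\eta$. By \eqref{size}, $r\ge1-x$ and $\delta\ge(\alpha x)^{1/(1-\alpha)}$, which gives the lower bound on $\lambda=nr\delta$. Again by \eqref{size}, $nx\ge\lambda\ge1$. Thus $nx\le k\le2nx$ and
\begin{equation}\label{scale}
\lambda\le kr\delta^\alpha\le2\lambda/\alpha.
\end{equation}
So Lemma \ref{tail} applies with $\varepsilon(t)=O(1/\lambda)$. It reads
\begin{equation}\label{start}
\PP(K_n\ge xn)=\frac{a_{n,k}\,g(r)^k}{r^n\delta^\alpha}\cdot\frac1{2\pi}\int_{-\pi}^\pi e^{\Phi(t)}(1+\varepsilon(t))\,dt,
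\end{equation}
where
$$
\Phi(t)=kL(t)+\ii(k-n)t+D(t),\qquad D(t)=-\alpha\ln\frac{1-re^{\ii t}}{\delta}.
$$
With $z=re^{\ii t}$ we have $D'=\ii\alpha z/(1-z)$, $D''=-\alpha z/(1-z)^2$ and $|1-z|\ge\delta$. Hence $\re D\le0$, $|D'|\le\delta^{-1}$ and $|D''|\le\delta^{-2}$.

We first expand $\Phi$. Differentiating $h(re^{\ii t})-h(r)=\ii(1-x)t-xL(t)$ at $t=0$ gives $xL'(0)=\ii(1-x)$ and $xL''(0)=r^2h''(r)$. The first equality and \eqref{size} give $\Phi'(0)=\ii\eta/x+D'(0)=O(1/\delta)$. The second, together with \eqref{derivatives} and with \eqref{decay} as $t\to0$, gives
$$
\sigma^2:=nr^2|h''(r)|=-nxL''(0)\asymp nxr\delta^{\alpha-2}\asymp\lambda/\delta^2,
$$
and $kL''(0)=-\sigma^2+O(\delta^{-2})$. Apply Taylor's formula to third order for $L$ and to first order for $D$. By \eqref{derivatives} and \eqref{scale}, for all $|t|\le\pi$,
$$
\Phi(t)=-\frac{\sigma^2t^2}{2}+\Phi'(0)t+\frac{kL'''(0)}6t^3+O\Bigl(\frac{t^2}{\delta^2}+\frac{\lambda t^4}{\delta^4}\Bigr),\qquad kL'''(0)=O\Bigl(\frac{\lambda}{\delta^3}\Bigr).
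$$
Set $v=\sigma t$, so that $|t|/\delta\asymp|v|/\sqrt\lambda$. Then, with an odd polynomial $Q$,
\begin{equation}\label{taylor}
\Phi(v/\sigma)=-\frac{v^2}2+Q(v)+O\Bigl(\frac{v^2+v^4}{\lambda}\Bigr),\qquad Q(v)=O\Bigl(\frac{|v|+|v|^3}{\sqrt\lambda}\Bigr).
\end{equation}
Moreover \eqref{decay}, \eqref{scale} and $\re D\le0$ give $\re\Phi(t)\le-c\lambda(t/\delta)^2(1+|t|/\delta)^{\alpha-2}$. Since $\lambda\ge1$, it follows that for a suitable $c\le\frac12$, both $|e^{\Phi(v/\sigma)}|$ and $e^{-v^2/2}$ are at most
$$
W(v)=\exp\bigl(-cv^2(1+|v|)^{\alpha-2}\bigr).
$$

For complex $a,b$, Taylor's formula on the segment from $b$ to $a$ gives
$$
|e^a-e^b(1+a-b)|\le|a-b|^2\max\{|e^a|,|e^b|\}.
$$
Take $a=\Phi(v/\sigma)$ and $b=-v^2/2$, and use \eqref{taylor}. On the whole interval $|v|\le\pi\sigma$,
$$
e^{\Phi(v/\sigma)}\bigl(1+\varepsilon(v/\sigma)\bigr)=e^{-v^2/2}+Q(v)e^{-v^2/2}+O\Bigl(\frac{(1+v^8)W(v)}{\lambda}\Bigr).
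$$
The first term has integral $\sqrt{2\pi}+O(\sigma^{-2})=\sqrt{2\pi}+O(1/\lambda)$ over this interval. The second is odd and has integral zero. The third contributes $O(1/\lambda)$, because $(1+v^8)W(v)$ is integrable on $\mathbb R$. Thus \eqref{start} becomes
$$
\PP(K_n\ge xn)=\frac{a_{n,k}\,g(r)^k}{r^n\delta^\alpha}\cdot\frac{1+O(1/\lambda)}{r\sqrt{2\pi n|h''(r)|}}.
$$
Finally, \eqref{identities}, \eqref{gamma} and $nx\ge\lambda$ give
$$
\frac{g(r)^k}{r^n\delta^\alpha}=\frac{e^{-\eta I'(x)}}{1-e^{-I'(x)}}\,e^{-nI(x)},\qquad a_{n,k}=\kappa_\theta\,n^{\beta-\theta}x^{\beta-1}\bigl(1+O(1/\lambda)\bigr),
$$
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MDP}]
Take $x=y(b_n/n)^{1-\alpha}$, with $r$ and $\delta$ as above. By \eqref{size},
$$
\delta\asymp y^{1/(1-\alpha)}b_n/n\to0,\qquad\lambda\asymp y^{1/(1-\alpha)}b_n\to\infty.
$$
Each of $r$, $g(r)$ and $G(r)$ is $1+O(\delta^\alpha)$, and $\delta/x\le\delta^\alpha$. So \eqref{identities} gives
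$$
\delta=(\alpha x)^{\frac1{1-\alpha}}(1+O(\delta^\alpha)),\qquad r^2|h''(r)|=\frac{1-\alpha}{\delta}(1+O(\delta^\alpha)),
$$
as well as $e^{-\{nx\}I'(x)}=1+O(\delta^\alpha)$ and $1-e^{-I'(x)}=\delta^\alpha$. By Theorem \ref{LDP},
$$
\PP(K_n\ge xn)=\kappa_\theta\,\frac{n^{(1-\alpha)\beta-\frac12}\,x^{\beta-1}(\alpha x)^{\frac{1-2\alpha}{2(1-\alpha)}}}{\sqrt{2\pi(1-\alpha)}}\,e^{-nI(x)}\Bigl[1+O\Bigl(\delta^\alpha+\frac1\lambda\Bigr)\Bigr].
$$
The total exponent of $x$ in the fraction is $\beta-\frac1{2(1-\alpha)}$. Substituting $x=y(b_n/n)^{1-\alpha}$ cancels the power of $n$ and gives the stated formula.
\end{proof}

\begin{rmk}
The local estimate of \cite[Theorem 3.1(b)]{PZ} comes from the same computation. For $x=k/n\in(0,1)$ with $\lambda\ge1$, apply Cauchy's formula to \eqref{mass} and take $D=\varepsilon=0$ in the proof of Theorem \ref{LDP}. Then $\PP(K_n=k)$ equals the right side of that theorem without the factor $e^{-\{nx\}I'(x)}/(1-e^{-I'(x)})$.
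\end{rmk}

\section{Concluding Remarks}\label{sec:rem}

In \cite{PZ} the moderate deviation formula is obtained by using the error $O(\frac1{xn})$ as $x\to0$. That error is not uniform in this range. To see why, we use the known fact that raising $\theta$ by $\alpha$ reweights the law of $K_n$ by $K_n+\beta$ (cf.\ the change of measure in \cite{BF}). This weight detects the overshoot of $K_n$ above the threshold, which the leading term ignores.

\begin{lemma}\label{sharp}
Fix $y>0$, and let $b_n\to\infty$ and $b_n/n\to0$. Let $R_n(\theta)$ be the probability in Theorem \ref{MDP} divided by its leading term. There is a constant $c=c(\alpha,\theta,y)>0$ such that, for all large $n$,
$$
R_n(\theta+\alpha)-R_n(\theta)\ge c/b_n.
$$
\end{lemma}

\begin{proof}
In this proof constants may depend on $y$. Put $x=y(b_n/n)^{1-\alpha}$ and $N=nx$. Replacing $\theta$ by $\theta+\alpha$ multiplies $a_{n,k}$ and the leading term, respectively, by
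$$
\frac{\kappa_{\theta+\alpha}}{\kappa_\theta}\,\frac{\Gamma(n+\theta)}{\Gamma(n+\theta+\alpha)}\,(k+\beta)\qquad\text{and}\qquad\frac{\kappa_{\theta+\alpha}}{\kappa_\theta}\,\frac{N}{n^\alpha}.
$$
By \eqref{gamma} and \eqref{mass}, with the expectation taken at the parameter $\theta$,
$$
\frac{R_n(\theta+\alpha)}{R_n(\theta)}=\bigl(1+O(1/n)\bigr)\,\frac{\mathbb E[K_n\mid K_n\ge N]+\beta}{N}.
$$
By Lemma \ref{saddle}, $I'(s)=O(s^{\alpha/(1-\alpha)})$ as $s\to0$. Hence
$$
nI(x+x/b_n)-nI(x)=O\bigl(nx^{1/(1-\alpha)}/b_n\bigr)=O(1).
$$
Theorem \ref{MDP}, applied at $y$ and at $y+y/b_n$, now shows that $\PP(K_n\ge N+N/b_n\mid K_n\ge N)\ge c$ for large $n$. Therefore $\mathbb E[K_n\mid K_n\ge N]\ge N(1+c/b_n)$. Both $1/n$ and $1/N$ are $o(1/b_n)$, and $R_n(\theta)\to1$, so the lemma follows.
\end{proof}

If $R_n(\theta)$ and $R_n(\theta+\alpha)$ were both $1+O((b_n/n)^\alpha)$, the lemma would force $1/b_n=O((b_n/n)^\alpha)$. Together with Theorem \ref{MDP}, this shows that for fixed $\alpha$ and $y$, the error term of \cite[Theorem 1.2]{PZ} is valid for every $\theta>-\alpha$ if and only if $\liminf b_nn^{-\alpha/(1+\alpha)}>0$. The asymptotic equivalence found there holds for all $b_n\to\infty$ with $b_n/n\to0$.

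\end{document}
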